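\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hP}{\hat{\mathcal{P}}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bga}{\bm{\gamma}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\IGD}{\mathrm{IGD}}

\title{Online Stochastic Optimization with Wasserstein Deviations:\\ A Short Proof by Thinning}
\author{Claude}
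\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online stochastic optimization with $m$ budget constraints and $T$ independent, non-identically distributed arrivals. Jiang, Li and Zhang showed that their informative gradient descent algorithm has regret $O(\max\{\sqrt T,W_T\})$, where $W_T$ bounds the total Wasserstein distance between the true distributions and a prior estimate. We give a simpler proof of this theorem. It rests on one observation: if an action is cancelled with a suitable probability, the error in all $m$ of its consumptions disappears, at a small cost in reward. Hence the value of every budget plan is Lipschitz in the distributions, and the estimation error never enters the analysis of the algorithm. The proof needs no bound on the dual prices, no perturbation or decomposition of the dual function, and no convexity. It also lowers the coefficient of $W_T$ from $2(m+1)(1+q)$ to $2(1+q)$, where $q$ bounds the reward per unit of consumption, and this coefficient is optimal up to an absolute constant. The same argument covers the setting without a prior estimate.
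\end{abstract}

\section{Introduction}

In this paper, we revisit the online stochastic optimization problem of \citet{jlz}, hereafter JLZ. A decision maker holds $m$ budgets and faces $T$ periods. In period $t$, a reward function and a vector of consumption functions are drawn from a distribution $\cP_t$ and observed, and an irrevocable action follows. The goal is to earn nearly as much as an offline decision maker who sees all $T$ arrivals in advance. Online linear programming and quantity-based network revenue management are special cases.

The distributions are unknown and may change over time. In the \emph{data-driven setting}, estimates $\hP_t$ are available, and their total Wasserstein distance from the truth is at most $W_T$. The main theorem of JLZ (their Theorem~3) states that a dual gradient method, steered by a budget plan computed from the estimates, has regret $O(\max\{\sqrt T,W_T\})$. In the \emph{uninformative setting}, there are no estimates and $W_T$ bounds the total distance of the $\cP_t$'s from their average. The same bound then holds for the uniform plan (their Theorem~5). Our purpose is to prove these theorems, for the same algorithms, by a more direct argument.

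\subsection{Main Results and Contributions}

JLZ measure the estimation error in the dual space, where an error in consumption is multiplied by a price. This choice accounts for much of their proof. They show that the dual function is Lipschitz in the distribution on bounded sets of prices (their Lemma~3). To apply this, they bound the dual optimal solution and, by induction, every price that the algorithm visits (their Lemma~4). To pass from the former price to the latter, they split the dual function into $T$ pieces with a common minimizer (their Proposition~1).

We remove the estimation error before any price appears. Let $V(\cP,\bga)$ be the best expected reward under $\cP$ when period $t$ may consume $\bga_t$ in expectation. Our key lemma (Section~\ref{sec:prior}) gives, for every plan $\bga$,
\[
|V(\cP,\bga)-V(\hP,\bga)|\le(1+q)W_T ,
\]
where $q$ bounds the reward per unit of consumption. The reason is that an action with reward $r$ uses at least $r/q$ of every resource that it uses at all. Cancelling the action with probability $q\rho/r$ therefore frees $\rho$ units of \emph{all} these resources at once, and forfeits only $q\rho$ in reward. We call this operation \emph{thinning}.

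It follows that a plan optimal for $\hP$ is within $2(1+q)W_T$ of optimal for $\cP$. What remains is the standard fact that the algorithm earns the value of its plan up to $O(\sqrt T)$, which we prove in full (Section~\ref{sec:known}). Together these give
\[
\Reg_T\le \frac{m(1+q^2)}{2}\sqrt T+mq+2(1+q)W_T .
\]
The bound in the proof of JLZ is $m(\frac12+q+q^2)\sqrt T+mq+2(m+1)(1+q)W_T$. Thus no term becomes larger, and the cost of the estimation error no longer depends on the number of constraints. The dual problem appears only when we check that the formula of JLZ does produce an optimal plan.

The uninformative setting follows in a few lines (Section~\ref{sec:noprior}). For completeness, Section~\ref{sec:discussion} gives a short proof of the matching lower bounds, in a form that shows the factor $q$ to be necessary. We do not revisit the further extensions in JLZ, such as re-solving under finite support.

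\subsection{Other Related Literature}

Dual gradient methods for stationary arrivals are analyzed by \citet{lsy} and \citet{blm}. Several later papers give guarantees for a general budget plan. \citet{bkk} do so for i.i.d.\ arrivals and an uncertain horizon. \citet{stradi} allow arbitrary distributions and do not bound the reward per unit of consumption, and their $\sqrt T$ guarantee depends on the smallest entry of the plan. \citet{wj} use plans and Wasserstein budgets for bidding in first-price auctions. Apart from JLZ, the closest work is \citet{bkmsw}, who treat one resource and learn the plan from a single sample per period. They use the same one-period value as we do and prove a counterpart of our Proposition~\ref{prop:track}. Their Wasserstein bound goes through dual functions, with prices restricted to a bounded interval.

We claim no novelty for the technique behind Proposition~\ref{prop:track}. It combines the drift-plus-penalty comparison of \citet{neely} with the accounting of blocked actions in JLZ. Keeping the last term of the telescoping sum, which spares us a bound on the prices there, parallels the choice of a comparator price in \citet{blm}. Scaling a solution down to restore feasibility is also familiar in packing problems; for example, \citet{fjw} use it to bound the effect of a change in capacity. To our knowledge, the new elements are the action-dependent thinning in Lemma~\ref{lem:thin} and the reduction that it permits.

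\section{Problem Formulation}

Consider the offline problem
\begin{equation}\label{eq:offline}
R_T^*:=\max\Big\{\sum_{t=1}^T f(\bx_t;\bth_t)\ :\ \sum_{t=1}^T\bg(\bx_t;\bth_t)\le\bc,\ \ \bx_1,\dots,\bx_T\in\cX\Big\}.
\end{equation}
Here $\cX\subset\R^k$ is compact, $\bc\in\R^m_+$, and the functions $f(\cdot;\bth)$ and $\bg(\cdot;\bth)=(g_1(\cdot;\bth),\dots,g_m(\cdot;\bth))^\top$ are continuous for each parameter $\bth\in\Theta$. In the online problem, a policy $\pi$ chooses $\bx_t$ after seeing $\bth_1,\dots,\bth_t$ and must satisfy the constraints on every sample path. Its total reward is $R_T(\pi)$.

\subsection{Probability Space and Assumptions}

Parameters that define the same functions are identified, and $\Theta$ carries the metric
\[
\rho(\bth,\bth'):=\sup_{\bx\in\cX}\big\|(f(\bx;\bth),\bg(\bx;\bth))-(f(\bx;\bth'),\bg(\bx;\bth'))\big\|_\infty
\]
and its Borel $\sigma$-algebra. The Wasserstein distance $\cW(\cQ,\cQ')$ is the infimum of $\E\rho(\bth,\bth')$ over all couplings of $\bth\sim\cQ$ and $\bth'\sim\cQ'$. As in JLZ, maximizers are always selected measurably.

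\begin{assumption}\label{assume}
For all $\bx\in\cX$, $\bth\in\Theta$ and $i=1,\dots,m$:
\begin{itemize}
\item[(a)] $|f(\bx;\bth)|\le1$ and $g_i(\bx;\bth)\in[0,1]$.
\item[(b)] $\bm0\in\cX$, $\bg(\bm0;\bth)=\bm0$ and $f(\bm0;\bth)\ge0$.
\item[(c)] If $g_i(\bx;\bth)>0$, then $f(\bx;\bth)\le q\,g_i(\bx;\bth)$, where $q>0$ is a constant.
\item[(d)] The parameters $\bth_t\sim\cP_t$, $t=1,\dots,T$, are independent.
\end{itemize}
\end{assumption}

These are the assumptions of JLZ without convexity. They do not list a condition on $f(\bm0;\bth)$, but they use $f(\bm0;\bth)=0$, for instance in proving their Lemma~4. Section~\ref{sec:conventions} shows that the theorem fails without a condition of this kind.

\subsection{Performance Measure}

For a set $\Xi$ of sequences $\cP=(\cP_1,\dots,\cP_T)$, the regret of $\pi$ over $\Xi$ is
\[
\Reg_T(\pi):=\sup_{\cP\in\Xi}\ \E_{\cP}\big[R_T^*-R_T(\pi)\big].
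\]
Let $\hP=(\hP_1,\dots,\hP_T)$ be the prior estimate and let $\bar\cP:=\frac1T\sum_t\cP_t$. The data-driven and uninformative settings correspond to
\[
\Xi_P(W_T):=\Big\{\cP:\sum_{t=1}^T\cW(\cP_t,\hP_t)\le W_T\Big\},\qquad
\Xi_U(W_T):=\Big\{\cP:\sum_{t=1}^T\cW(\cP_t,\bar\cP)\le W_T\Big\}.
\]

\section{Known Distribution: Budget Plans and Gradient Descent}\label{sec:known}

We start with two facts that involve only the true distributions. The offline optimum is at most the value of the best plan, and the algorithm nearly earns the value of whichever plan it is given.

\subsection{Deterministic Upper Bound and Budget Plans}

For a distribution $\cQ$ on $\Theta$ and a vector $\bb\in\R^m_+$, define the one-period value
\[
v(\cQ,\bb):=\sup\big\{\E f(\by;\bth)\ :\ \bth\sim\cQ,\ \ \E\bg(\by;\bth)\le\bb\big\}.
\]
The supremum is over all random pairs $(\by,\bth)$ in $\cX\times\Theta$, so the action $\by$ may be randomized. The choice $\by=\bm0$ is always feasible. A \emph{plan} is a sequence $\bga=(\bga_1,\dots,\bga_T)$ with $\bga_t\in[0,1]^m$ and $\sum_t\bga_t\le\bc$. Let
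\[
V(\cP,\bga):=\sum_{t=1}^T v(\cP_t,\bga_t),\qquad V^*(\cP):=\sup_{\text{plans }\bga}V(\cP,\bga).
\]
A plan that attains this supremum is \emph{optimal for $\cP$}.

\begin{lemma}\label{lem:ub}
For every $\cP$, we have $\E[R_T^*]\le V^*(\cP)$.
\end{lemma}

The proof uses only that the offline solution meets the budgets in expectation. So $V^*(\cP)$ also dominates the deterministic relaxation $R_T^{\mathrm{UB}}$ of JLZ, and our upper bounds hold against that benchmark too.

\subsection{Algorithm and Regret Analysis}

Given a plan $\bga$, the informative gradient descent algorithm $\IGD(\bga)$ of JLZ starts from the price $\bp_1=\bm0$ and does the following in each period $t$.
\begin{enumerate}
\item Observe $\bth_t$ and pick any $\tilde\bx_t\in\arg\max_{\bx\in\cX}\{f(\bx;\bth_t)-\bp_t^\top\bg(\bx;\bth_t)\}$.
\item Play $\bx_t=\tilde\bx_t$ if the remaining budgets cover $\bg(\tilde\bx_t;\bth_t)$, and play $\bx_t=\bm0$ otherwise.
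\item With the positive part taken coordinatewise, set
\begin{equation}\label{eq:update}
\bp_{t+1}=\Big(\bp_t+\tfrac1{\sqrt T}\big(\bg(\tilde\bx_t;\bth_t)-\bga_t\big)\Big)^+ .
\end{equation}
\end{enumerate}

\begin{proposition}\label{prop:track}
Under Assumption~\ref{assume}, for every $\cP$ and every plan $\bga$,
\[
\E\big[R_T(\IGD(\bga))\big]\ \ge\ V(\cP,\bga)-B_T,\qquad\text{where}\quad B_T:=\frac{m(1+q^2)}2\sqrt T+mq .
\]
\end{proposition}

Intuitively, the final price $\bp_{T+1}$ records how far the algorithm has tried to overspend. The reward lost to exhausted budgets is at most linear in this price, while the reward of the attempted actions contains a term quadratic in it. The quadratic term pays for the linear one, however large the price is. If $\bga$ is optimal for $\cP$, Lemma~\ref{lem:ub} and Proposition~\ref{prop:track} give regret at most $B_T$, which is the known-distribution result of JLZ (their Theorem~1).

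\section{Non-stationary Environment with Prior Estimate: Thinning and Analysis}\label{sec:prior}

In this section, the plan is computed from $\hP$ and the arrivals follow $\cP$. Proposition~\ref{prop:track} applies to every plan, so the only question is how good this plan is for $\cP$.

\subsection{Wasserstein Continuity of the Value of a Plan}

\begin{lemma}[Thinning]\label{lem:thin}
Under Assumption~\ref{assume}, for all distributions $\cQ,\cQ'$ on $\Theta$ and all $\bb\in\R^m_+$,
\[
|v(\cQ,\bb)-v(\cQ',\bb)|\le(1+q)\,\cW(\cQ,\cQ').
\]
\end{lemma}

The two values are taken at the same budget $\bb$, and the bound depends on neither $\bb$ nor $m$. In particular, entries of $\bb$ may be zero. This matters because an optimal plan may assign nothing to the less profitable periods.

\subsection{The Budget Plan under the Prior Estimate}

JLZ compute their plan from a minimizer $\hat\bp$, over $\bp\ge\bm0$, of
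\[
\hat L(\bp):=\bc^\top\bp+\sum_{t=1}^T\E_{\hP_t}\Big[\max_{\bx\in\cX}\{f(\bx;\bth)-\bp^\top\bg(\bx;\bth)\}\Big].
\]
Specifically, they set
\begin{equation}\label{eq:plan}
\hat\bga_t:=\E_{\hP_t}\big[\bg(\hat\bx(\bth);\bth)\big],\qquad \hat\bx(\bth)\in\arg\max_{\bx\in\cX}\{f(\bx;\bth)-\hat\bp^\top\bg(\bx;\bth)\}.
\end{equation}
They treat $(\hat\bx,\hat\bp)$ as an optimal primal-dual pair, and their proof uses the corresponding relations
\begin{equation}\label{eq:kkt}
\sum_{t=1}^T\hat\bga_t\le\bc,\qquad \hat\bp^\top\Big(\bc-\sum_{t=1}^T\hat\bga_t\Big)=0 .
\end{equation}
Accordingly, any ties in \eqref{eq:plan} are understood to be broken so that \eqref{eq:kkt} holds. Section~\ref{sec:conventions} shows that this is always possible in their model, and that arbitrary tie-breaking can give linear regret.

\begin{lemma}\label{lem:plan}
(i) If \eqref{eq:kkt} holds, then $\hat\bga$ is an optimal plan for $\hP$. (ii) If the maximizer in \eqref{eq:plan} is almost surely unique under each $\hP_t$, then \eqref{eq:kkt} holds.
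\end{lemma}

Both parts are classical arguments, due to \citet{everett} and \citet{danskin} respectively. A reader who defines the plan directly as a maximizer of $V(\hP,\cdot)$ can skip this lemma.

\subsection{Regret Analysis}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{assume}, for every prior estimate $\hP$ and every plan $\bga$, the regret over $\Xi_P(W_T)$ satisfies
\[
\Reg_T(\IGD(\bga))\le B_T+2(1+q)W_T+\big(V^*(\hP)-V(\hP,\bga)\big).
\]
In particular, for the plan $\hat\bga$ of JLZ,
\[
\Reg_T(\IGD(\hat\bga))\le B_T+2(1+q)W_T=O\big(\max\{\sqrt T,W_T\}\big).
\]
\end{theorem}

The three terms in the first bound are the costs of following a plan online, of planning with the wrong distributions, and of solving the planning problem inexactly. The algorithm does not need to know $W_T$, and no relation between $\bc$ and $T$ is assumed.

\section{Non-stationary Environment Without Prior Estimate}\label{sec:noprior}

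In this section, no estimate is available. The uninformative gradient descent algorithm (UGD) of JLZ runs the same three steps with $\bga_t=\bc/T$. By averaging over time, no plan under $\cP$ is worth more than the uniform plan under the mixture $\bar\cP$. One application of Lemma~\ref{lem:thin} then suffices.

\begin{theorem}\label{thm:ugd}
Under Assumption~\ref{assume}, the regret over $\Xi_U(W_T)$ satisfies
\[
\Reg_T(\mathrm{UGD})\le B_T+(1+q)W_T=O\big(\max\{\sqrt T,W_T\}\big).
\]
\end{theorem}

\section{Extensions and Discussions}\label{sec:discussion}

The proofs of Theorems~\ref{thm:main} and~\ref{thm:ugd} use nothing from this section.

\subsection{Optimality of the Regret Bounds}

Consider online linear programming with one resource. Here $\cX=[0,1]$, an order is a pair $\bth=(r,a)\in[0,1]^2$ with $r\le qa$, and $f(x;\bth)=rx$, $g(x;\bth)=ax$.

\begin{theorem}\label{thm:lower}
There are absolute constants $C>0$ and $T_0$ with the following property. For all $T\ge T_0$, $q\ge1$ and $W_T\ge0$, there are a capacity and a prior estimate for this problem such that every policy has regret at least
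\[
C\max\big\{\sqrt T,\ \min\{qW_T,T\}\big\}
\]
over each of $\Xi_P(W_T)$ and $\Xi_U(W_T)$.
\end{theorem}

The truncation at $T$ is unavoidable, since regret never exceeds $2T$. The case $q=1$ gives the lower bounds of JLZ (their Theorems~2 and~4). For $q\ge1$, the theorem shows that our coefficient of $W_T$ is optimal up to an absolute constant. The instance for $\sqrt T$ follows the idea of \citet[Lemma~1]{ag} and, like theirs, depends on $T$. The instance for $qW_T$ is the two-block example that JLZ adapt from \citet{gnr}, with the perturbation moved from the rewards to the consumptions.

\subsection{Role of the Null Action and of Tie-breaking}\label{sec:conventions}

We have made explicit two conventions that JLZ use implicitly. Neither can be dropped.

The first is $f(\bm0;\bth)\ge0$. Take the instance of Theorem~\ref{thm:lower} with $q=T$ and $W_T=1$, and subtract $1$ from every reward function. Distances and regret are unchanged, so every policy has regret at least $CT$. Yet now $f\in[-1,0]$, so all other parts of Assumption~\ref{assume} hold with $q=1$.

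The second concerns ties in \eqref{eq:plan}. Let $f(x;\bth)=g(x;\bth)=x$ on $[0,1]$ and $c=T/2$. Then $\hat p=1$ and every action is a maximizer. Choosing $\hat x=0$ gives $\hat\gamma_t=0$, so the price never falls, and nothing is accepted once it exceeds $1$. The algorithm earns at most $\sqrt T+1$, whereas $R_T^*=T/2$. In the convex model of JLZ, a correct choice always exists.

\begin{proposition}\label{prop:ties}
Suppose in addition that $\cX$ is convex, each $f(\cdot;\bth)$ is concave and each $g_i(\cdot;\bth)$ is convex. Then for every minimizer $\hat\bp$ of $\hat L$, some selection $\hat\bx$ in \eqref{eq:plan} satisfies \eqref{eq:kkt}.
\end{proposition}

\appendix

\section{Proofs of Section~\ref{sec:known}}

\subsection{Proof of Lemma~\ref{lem:ub}}

Let $(\bx_t^*)$ solve \eqref{eq:offline} and put $\bga_t=\E\bg(\bx_t^*;\bth_t)$. Then $\bga$ is a plan, and the pair $(\bx_t^*,\bth_t)$ is feasible for $v(\cP_t,\bga_t)$. Hence $\E[R_T^*]\le V(\cP,\bga)\le V^*(\cP)$. \qed

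\subsection{Proof of Proposition~\ref{prop:track}}

Write $\tilde f_t=f(\tilde\bx_t;\bth_t)$, $\tilde\bg_t=\bg(\tilde\bx_t;\bth_t)$ and $\bd_t=\tilde\bg_t-\bga_t\in[-1,1]^m$.

\medskip\noindent\textbf{Reward of the attempted actions.}
Let $(\by,\bth)$ be feasible for $v(\cP_t,\bga_t)$. Since $\bp_t\ge\bm0$ is independent of $\bth_t$ and $\tilde\bx_t$ is a maximizer,
\[
\E\big[\tilde f_t-\bp_t^\top\tilde\bg_t\,\big|\,\bp_t\big]\ \ge\ \E f(\by;\bth)-\bp_t^\top\E\bg(\by;\bth)\ \ge\ \E f(\by;\bth)-\bp_t^\top\bga_t .
\]
Thus $\E\tilde f_t\ge v(\cP_t,\bga_t)+\E[\bp_t^\top\bd_t]$. By \eqref{eq:update}, $\|\bp_{t+1}\|_2^2\le\|\bp_t\|_2^2+\frac2{\sqrt T}\bp_t^\top\bd_t+\frac mT$. Summing both inequalities over $t$ gives
\begin{equation}\label{eq:gain}
\E\sum_{t=1}^T\tilde f_t\ \ge\ V(\cP,\bga)+\frac{\sqrt T}2\,\E\sum_{i=1}^m\big(p_{i,T+1}^2-1\big).
\end{equation}

\noindent\textbf{Reward lost to the budgets.}
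By \eqref{eq:update}, $\bd_t\le\sqrt T(\bp_{t+1}-\bp_t)$, and so $\sum_t\tilde\bg_t\le\bc+\sqrt T\,\bp_{T+1}$. Say that resource $i$ \emph{blocks} period $t$ if $\tilde g_{it}$ exceeds its remaining budget. In that case $\tilde g_{it}>0$, so the reward lost in the period is $\tilde f_t-f(\bm0;\bth_t)\le q\tilde g_{it}$ by Assumption~\ref{assume}(b) and~(c). If $\tau$ is the first period that $i$ blocks, then less than one unit of $i$ remains at $\tau$, so $\sum_{t<\tau}\tilde g_{it}>c_i-1$. Therefore $\sum_{t\ge\tau}\tilde g_{it}\le1+\sqrt T\,p_{i,T+1}$. Adding the losses over the resources gives
\begin{equation}\label{eq:loss}
R_T(\IGD(\bga))\ \ge\ \sum_{t=1}^T\tilde f_t-q\sum_{i=1}^m\big(1+\sqrt T\,p_{i,T+1}\big).
\end{equation}
The proposition follows from \eqref{eq:gain}, \eqref{eq:loss} and the inequality $p^2/2-qp\ge-q^2/2$. \qed

\section{Proofs of Section~\ref{sec:prior}}

\subsection{Proof of Lemma~\ref{lem:thin}}

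Take a pair $(\by,\bth)$ feasible for $v(\cQ,\bb)$ and a coupling $(\bth,\bth')$ of $\cQ$ and $\cQ'$. Realize them together by drawing $(\bth,\bth')$ first and then drawing $\by$ from its conditional law given $\bth$. Write $\rho=\rho(\bth,\bth')$. Let $(r,\ba)$ and $(r',\ba')$ be the reward and consumption of $\by$ under $\bth$ and under $\bth'$; they differ by at most $\rho$ in each coordinate. Define
\[
\alpha=\begin{cases}1-q\rho/r'&\text{if }r'>q\rho,\\ 0&\text{otherwise.}\end{cases}
\]
We claim that
\begin{equation}\label{eq:thin}
\alpha r'\ge r-(1+q)\rho\qquad\text{and}\qquad\alpha\ba'\le\ba .
\end{equation}
The first inequality holds because $\alpha r'=(r'-q\rho)^+$ and $r'\ge r-\rho$. Coordinate $i$ of the second is trivial if $\alpha=0$ or $a_i'=0$. Otherwise $0<r'\le qa_i'$ by Assumption~\ref{assume}(c), and so
\[
\alpha a_i'=a_i'-\rho\,\frac{qa_i'}{r'}\le a_i'-\rho\le a_i .
\]

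Now let $\by'=\by$ with probability $\alpha$, and $\by'=\bm0$ otherwise. By \eqref{eq:thin} and Assumption~\ref{assume}(b), $\E\bg(\by';\bth')=\E[\alpha\ba']\le\bb$. Hence
\[
v(\cQ',\bb)\ \ge\ \E f(\by';\bth')\ \ge\ \E[\alpha r']\ \ge\ \E f(\by;\bth)-(1+q)\,\E\rho .
\]
Optimizing over the pair and the coupling gives $v(\cQ',\bb)\ge v(\cQ,\bb)-(1+q)\cW(\cQ,\cQ')$. The lemma follows by symmetry. \qed

\subsection{Proof of Lemma~\ref{lem:plan}}

(i) By \eqref{eq:kkt}, $\hat\bga$ is a plan. Let $\bga$ be any plan, and let $(\by,\bth)$ be feasible for $v(\hP_t,\bga_t)$. Since $\hat\bx(\bth)$ is a maximizer in \eqref{eq:plan},
\[
\E f(\by;\bth)\le\E f(\hat\bx(\bth);\bth)+\hat\bp^\top(\bga_t-\hat\bga_t)\le v(\hP_t,\hat\bga_t)+\hat\bp^\top(\bga_t-\hat\bga_t).
\]
Taking suprema and summing, $V(\hP,\bga)\le V(\hP,\hat\bga)+\hat\bp^\top(\bc-\sum_t\hat\bga_t)=V(\hP,\hat\bga)$.

(ii) Fix $\bp\ge\bm0$. For $\epsilon\in(0,1)$, let $\bx_\epsilon(\bth)$ be a maximizer at the price $\bp_\epsilon=\hat\bp+\epsilon(\bp-\hat\bp)$. Using $\bx_\epsilon$ as a candidate in the maximum that defines $\hat L(\hat\bp)$, we get
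\[
0\le\frac{\hat L(\bp_\epsilon)-\hat L(\hat\bp)}\epsilon\le(\bp-\hat\bp)^\top\Big(\bc-\sum_{t=1}^T\E_{\hP_t}\bg(\bx_\epsilon(\bth);\bth)\Big).
\]
As $\epsilon\to0$, every limit point of $\bx_\epsilon(\bth)$ is a maximizer at $\hat\bp$. By compactness and uniqueness, $\bx_\epsilon(\bth)\to\hat\bx(\bth)$ almost surely. Bounded convergence gives $(\bp-\hat\bp)^\top(\bc-\sum_t\hat\bga_t)\ge0$. Taking $\bp=\hat\bp+\bm e_i$ for each $i$, and then $\bp=\bm0$, yields \eqref{eq:kkt}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\cP\in\Xi_P(W_T)$ and $\delta=(1+q)W_T$. By Lemma~\ref{lem:thin}, the values of any plan under $\cP$ and under $\hP$ differ by at most $\delta$. Lemma~\ref{lem:ub} and Proposition~\ref{prop:track} therefore give
\begin{align*}
\E[R_T^*]&\le V^*(\cP)\le V^*(\hP)+\delta,\\
\E[R_T(\IGD(\bga))]&\ge V(\cP,\bga)-B_T\ge V(\hP,\bga)-\delta-B_T .
\end{align*}
Subtracting proves the first bound. The second follows from Lemma~\ref{lem:plan}. \qed

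\section{Proofs of Section~\ref{sec:noprior}}

\subsection{Proof of Theorem~\ref{thm:ugd}}

A resource with $c_i\ge T$ never blocks and its price stays at zero, so replacing $c_i$ by $T$ changes neither the actions of UGD nor $R_T^*$. We may thus assume that $(\bc/T,\dots,\bc/T)$ is a plan.

Let $\cP\in\Xi_U(W_T)$, let $\bga$ be any plan, and let $(\by_t,\bth_t)$ be feasible for $v(\cP_t,\bga_t)$ for each $t$. If $\tau$ is an independent uniform index in $\{1,\dots,T\}$, then $(\by_\tau,\bth_\tau)$ is feasible for $v(\bar\cP,\bc/T)$ and has expected reward $\frac1T\sum_t\E f(\by_t;\bth_t)$. Taking suprema and applying Lemma~\ref{lem:thin}, we obtain
\[
V^*(\cP)\le T\,v(\bar\cP,\bc/T)\le\sum_{t=1}^T v(\cP_t,\bc/T)+(1+q)W_T .
\]
Lemma~\ref{lem:ub} and Proposition~\ref{prop:track} complete the proof. \qed

\section{Proofs of Section~\ref{sec:discussion}}

\subsection{Proof of Theorem~\ref{thm:lower}}

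Let $n=\lfloor T/2\rfloor$. Call periods $1,\dots,n$ the first block and the remaining periods the second block. We give one instance for each term of the maximum.

\medskip\noindent\textbf{The term $\sqrt T$.}
Let $s=\sqrt T$ and $c=T/2$. Let every $\cP_t=\hP_t$ be uniform on the \emph{large} order $(1,1)$ and the \emph{small} order $(\frac1{2s},\frac1s)$. This sequence lies in both uncertainty sets. Let $Z_j$ be the number of large orders in block $j$ minus its mean. By Chebyshev's inequality, the event $A=\{|Z_1|\le s\}$ has probability at least $7/8$. The events $\{Z_2\ge2s\}$ and $\{Z_2\le-2s\}$ have the same probability $\beta_T$, which tends to a positive constant by the central limit theorem.

Let $S$ be the total size of the small orders in the first block, and let $U\le S$ be the amount of resource that the policy gives them. On $A\cap\{Z_2\ge2s\}$, the large orders alone fill the capacity, so $R_T^*-R_T\ge U/2$. On $A\cap\{Z_2\le-2s\}$, there are at most $c-s$ large orders and the small ones have total size at most $s$. All orders then fit, so $R_T^*-R_T\ge(S-U)/2$. Moreover, $R_T^*\ge R_T$ always, $Z_2$ is independent of $(Z_1,S,U)$, and $S=(n/2-Z_1)/s$. Hence
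\[
\E[R_T^*-R_T]\ge\frac{\beta_T}2\,\E[S\,\mathbf 1_A]\ge\frac{7\beta_T}{16}\Big(\frac n{2s}-1\Big)=\Omega(\sqrt T).
\]

\noindent\textbf{The term $\min\{qW_T,T\}$.}
Let $\kappa=\min\{qW_T/T,1/2\}$ and $c=n/(3q)$. Let every $\hP_t$ be the point mass at $(\frac14,\frac1{2q})$. Define $\cP^+$ and $\cP^-$ to agree with $\hP$ in the first block and to be the point mass at $(\frac14,\frac1{2q(1\pm\kappa)})$ in the second. In each sequence the two orders are within distance $\kappa/q\le W_T/T$, so both sequences lie in both uncertainty sets.

Every order has size at least $1/(3q)$, so either block can absorb the whole capacity. The reward per unit of resource is $q/2$ in the first block and $(1\pm\kappa)q/2$ in the second. The expected consumption $u$ of the policy in the first block is the same under $\cP^+$ and $\cP^-$. Its expected gap is thus at least $\kappa qu/2$ under $\cP^+$ and at least $\kappa q(c-u)/2$ under $\cP^-$. The larger of the two is at least
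\[
\frac{\kappa qc}4=\frac{\kappa n}{12}\ge\frac1{72}\min\{qW_T,T\},
\]
where we used $n\ge T/3$. \qed

\subsection{Proof of Proposition~\ref{prop:ties}}

We use the following case of the minimax theorem of \citet{sion}. Let $D$ be a compact convex subset of a topological vector space. If $\Lambda:D\times\R^m_+\to\R$ is concave and upper semicontinuous in its first argument and affine in its second, then $\max_D\inf_{\R^m_+}\Lambda=\inf_{\R^m_+}\max_D\Lambda$.

Let $\mu=\frac1T\sum_t\hP_t$, and let $D\subset L^2(\mu;\R^k)$ consist of the $\cX$-valued maps. This set is closed, bounded and convex, hence weakly compact. Put
\[
\Lambda(\bx,\bp)=\bc^\top\bp+T\,\E_\mu\big[f(\bx(\bth);\bth)-\bp^\top\bg(\bx(\bth);\bth)\big].
\]
For $\bp\ge\bm0$, this function is concave and norm continuous in $\bx$, hence weakly upper semicontinuous, and $\max_{\bx\in D}\Lambda(\bx,\bp)=\hat L(\bp)$. The minimax theorem gives $\hat\bx\in D$ with
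\[
\hat L(\hat\bp)=\inf_{\bp\ge\bm0}\Lambda(\hat\bx,\bp)\le\Lambda(\hat\bx,\hat\bp)\le\hat L(\hat\bp).
\]
Both inequalities are therefore equalities. The second says that $\hat\bx(\bth)$ is a maximizer in \eqref{eq:plan} for $\mu$-almost every $\bth$, and hence for every $\bth$ after a change on a null set. The first says that $\hat\bp$ minimizes $\bp^\top(\bc-\sum_t\hat\bga_t)$ over $\bp\ge\bm0$, which is \eqref{eq:kkt}. \qed

\end{document}
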